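# On the bootstrap for cube root estimators with many parameters

Claude

*Autonomous unpublished manuscript*

# Le bootstrap des estimateurs à vitesse racine cubique en grande dimension

**Abstract**

This paper determines the limiting coverage of bootstrap confidence intervals for a class of rotation invariant cube root problems whose dimension $d$ tends to infinity with the sample size $n$. For a linear contrast, the bootstrap distribution becomes normal, with a random centre and a spread that is too large by a universal factor. At the nominal level of 90%, the coverage of the basic interval tends to 73.5% and that of the percentile interval to 99.8%. The constants come from two cubic equations, and they yield corrected intervals with asymptotically exact coverage and no smoothing parameter. The results apply to the least median of squares slopes when $d=o(n)$, the covariates are a spherical normal scale mixture, and the errors are independent of them with a smooth symmetric unimodal density. They also apply to Chernoff's modal estimator with radius $\sqrt d$ for standard normal noise when $d\log^6n=o(n^{2/3})$. There the symmetrized bootstrap is shown to be inconsistent as well, with a basic interval that overcovers.

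*Key words and phrases:* Bagging; cube root asymptotics; disorder chaos; least median of squares; percentile interval; subsampling.

*MSC 2020:* Primary 62G09, 62G20; secondary 82B44.

**Résumé**

On calcule la couverture limite des intervalles bootstrap pour une classe de problèmes à vitesse racine cubique, invariants par rotation, dont la dimension tend vers l'infini. Pour un niveau nominal de 90 %, elle vaut 73,5 % pour l'intervalle de base et 99,8 % pour l'intervalle percentile. Des corrections universelles dans cette classe rétablissent le niveau annoncé.

## 1. INTRODUCTION

A proof that the bootstrap is inconsistent does not say how wrong its confidence intervals are. If the error depends on unknown features of the population, another method is needed. If it is always the same, it can be computed once and then removed.

Cube root estimators (Kim and Pollard, 1990) are a standard instance of inconsistency. They include the modal estimator of Chernoff (1964) and the least median of squares of Rousseeuw (1984). Léger and MacGibbon (2006) simulated nominal 90% intervals for Chernoff's estimator on the line. With $n=1000$, the basic interval covered 52.2% of the time and the percentile interval, which has the same length, 94.7%. Resampling from the symmetrized empirical distribution changed these figures to 93.3% and 99.7%. They also found the bootstrap standard error to be nearly unbiased.

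Later theory has concentrated on a fixed number of parameters. The inconsistency is analysed by Abrevaya and Huang (2005) and Sen, Banerjee and Woodroofe (2010). Consistency can be restored by taking smaller resamples (Politis, Romano and Wolf, 1999; Lee and Pun, 2006) or by reshaping the criterion with an estimated Hessian (Cattaneo, Jansson and Nagasawa, 2020). Chiang and Rafi (2026) obtain conservative inference from a modified bootstrap. In a related Bayesian problem, Chakraborty and Ghosal (2021) express the limiting coverage through two Brownian motions and recalibrate it by simulation. In growing dimension, Mukherjee, Banerjee and Ritov (2021) give rates for the maximum score estimator and leave inference open.

We ask what becomes of the gap between the two intervals when there are many parameters, and we answer this under rotational symmetry by finding the joint limit law of the estimator and its replicates. The gap persists, and both coverages have closed forms free of nuisance parameters. The spread of the bootstrap distribution is 11.4% too large, while its centre has only 34.5% of the limiting variance of the estimator. The ordinary bootstrap therefore gives asymptotically exact intervals that are 41% shorter than those obtained from the true distribution of the estimator.

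To our knowledge, these are the first closed forms for the limiting coverage of the ordinary bootstrap in a cube root problem. Bootstrap distortions have been computed by El Karoui and Purdom (2018) and Clarté et al. (2024), the latter through the inner products between resampled estimators, as here. Those papers treat convex losses with $d$ proportional to $n$. Our criteria are discontinuous, and the distortion appears however slowly $d$ grows.

The tools come from spin glass theory, whose link with fields having isotropic increments is developed by Fyodorov and Sommers (2007) and Klimovsky (2012). The closest work is Chen and Sen (2017). Their Proposition 2 gives the formula for the maximum of one field, which here only fixes the scale of the estimator. Their Theorem 3 gives the angle between the maximizers of two proportionally correlated smooth even fields with a common linear term. The bootstrap requires this angle for fields that are rough, not even, and not proportionally correlated. We prove that extension and transfer it to resampled data.

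Section 2 states the general result and Section 3 evaluates it. Section 4 treats the two estimators and the symmetrized bootstrap, and Section 5 concludes. The general result is proved in the Appendix.

## 2. RESAMPLING CUBE ROOT ESTIMATORS IN GROWING DIMENSION

Let $X_1,\dots,X_n$ be i.i.d. from $P$, with empirical distribution $\hat P_n$, and let $\{A(\theta):\theta\in\mathbb R^d\}$ be a class of sets. All of these may depend on $n$. The parameter $\theta_0$ maximizes $PA(\theta)$ and the estimator $\hat\theta$ maximizes $\hat P_nA(\theta)$. Ties may be broken at random, independently at each use of the estimator. Suprema are assumed measurable, as they are in our examples. The letter $C$ denotes positive constants that do not depend on $n$.

The local behaviour of the criterion is described by a variance coefficient $\sigma^2$ and a curvature $v$, which may also depend on $n$. Put
$$
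\epsilon=\Big(\frac{\sigma^2d}{nv^2}\Big)^{1/3},\qquad N=n\sigma^2\epsilon,\qquad g_t=I_{A(\theta_0+\epsilon t)}-I_{A(\theta_0)},\qquad s_n=\Big(\frac{27}{32}\Big)^{1/6}\frac{\epsilon}{\sqrt d}.
$$
Note that $nv\epsilon^2=\sqrt{Nd}$.

**Condition 1.** *As $n\to\infty$:*

*(i) $d\to\infty$, $d/n\to0$, $N\le Cn$ and $d\log^6(n/d)=o(N)$;*

*(ii) the sets $A(\theta)$ have Vapnik–Chervonenkis (VC) dimension at most $Cd$;*

*(iii) for each fixed $R$, uniformly in $|s|,|t|\le R$,*
$$
\frac{Pg_t}{v\epsilon^2}=-\frac{|t|^2}2+o(1),\qquad \frac{P|g_s-g_t|}{\sigma^2\epsilon}=|s-t|+o(1);
$$

*(iv) $P|g_s-g_t|\le CR\sigma^2\epsilon|s-t|$ for all $R\ge1$ and $|s|,|t|\le R$;*

*(v) $Pg_t\le-C^{-1}\min(v\epsilon^2|t|^2,1)$ for all $t$;*

*(vi) for every orthogonal matrix $O$ there is a $P$-preserving map which, applied to each point of a sample or resample, changes $\hat\theta-\theta_0$ into $O(\hat\theta-\theta_0)$, in distribution if ties are broken at random.*

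Part (vi) is the symmetry assumption. Parts (ii) to (v) are isotropic versions of the usual cube root conditions, with the dependence on $d$ made explicit.

Let $\hat\theta_1^*,\hat\theta_2^*,\dots$ be computed from conditionally independent resamples. These are either ordinary bootstrap samples, in which case we set $\rho=1/2$, or subsamples of size $b$ drawn without replacement, with $b/n\to\rho\in(0,1)$. Let $q_1$ and $q_2$ be the unique solutions in $(0,2/3)$ of
$$
q_1^2\Big(\frac{\rho^{1/3}+\rho^{-1/3}}2-q_1\Big)=\frac{4\rho}{27},\qquad q_2^2(1-q_2)=\frac{4\rho^2}{27}. \tag{1}
$$
For the ordinary bootstrap, $q_1\approx0.3248$ and $q_2=\{1-2\sin(\pi/18)\}/3\approx0.2176$.

Fix nonrandom unit vectors $a=a_n$, and let $L_n$ be the distribution function of $a'\hat\theta_1^*$ given the data.

**THEOREM 1.** *Under Condition 1, for each fixed $B$, jointly in $j=1,\dots,B$,*
$$
\frac{a'(\hat\theta-\theta_0)}{s_n}\Rightarrow T,\qquad \frac{a'(\hat\theta_j^*-\theta_0)}{s_n}\Rightarrow\rho^{-1/3}\big(M+\sqrt{1-q_2}\,Y_j\big).
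$$
*Here $(T,M)$ is centred normal with $\operatorname{var}T=1$, $\operatorname{var}M=q_2$ and $\operatorname{cov}(T,M)=q_1$. The $Y_j$ are i.i.d. standard normal and independent of $(T,M)$. Moreover, jointly with the first convergence and for finitely many $\alpha\in(0,1)$,*
$$
\frac{L_n^{-1}(\alpha)-a'\theta_0}{s_n}\Rightarrow\rho^{-1/3}\big\{M+\sqrt{1-q_2}\,\Phi^{-1}(\alpha)\big\}. \tag{2}
$$

The limiting bootstrap distribution is thus random through its centre only. For $0<\alpha<1/2$, the percentile interval for $a'\theta_0$ is $[L_n^{-1}(\alpha),L_n^{-1}(1-\alpha)]$. The basic interval is
$$
\big[a'\hat\theta-\lambda_n\{L_n^{-1}(1-\alpha)-a'\hat\theta\},\ a'\hat\theta-\lambda_n\{L_n^{-1}(\alpha)-a'\hat\theta\}\big],
$$
where $\lambda_n=1$ for the bootstrap and $\lambda_n=(b/n)^{1/3}$ for subsampling. Write $z=\Phi^{-1}(1-\alpha)$.

**COROLLARY 1.** *Under Condition 1, the coverage of each interval tends to $2\Phi(Kz)-1$, where*
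$$
K_{\rm perc}^2=\frac{1-q_2}{q_2},\qquad K_{\rm basic}^2=\frac{1-q_2}{k^2-2kq_1+q_2}.
$$
*Here $k=2^{2/3}$ for the bootstrap and $k=1+\rho^{1/3}$ for subsampling. In the limit the basic interval always undercovers. The percentile interval overcovers, is exact or undercovers according as $\rho$ is below, equal to or above $\sqrt{27/32}\approx0.919$.*

*Proof:* By (2), the coverages tend to the probabilities that $|M|$ and $|kT-M|$, respectively, are at most $z\sqrt{1-q_2}$. We have $q_2\ge q_1^2$ by the Cauchy–Schwarz inequality, and $q_1\le\frac23\sqrt\rho$ by (1). Hence $k^2-2kq_1+q_2\ge(k-q_1)^2>1$. Finally, $q_2$ increases with $\rho$ and equals $1/2$ when $\rho^2=27/32$. ∎

Because the constants are known, the intervals can be corrected. As in the cheap bootstrap of Lam (2022), a fixed number of resamples suffices. Let $\bar\theta^*$ be the mean of $B\ge2$ replicates, that is, the bagged estimator of Breiman (1996). Let $\hat s$ be the sample standard deviation of the $a'\hat\theta_j^*$, and let $t_{B-1}$ be the $1-\alpha$ quantile of Student's distribution with $B-1$ degrees of freedom.

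**COROLLARY 2.** *Under Condition 1, for each fixed $B\ge2$, both intervals*
$$
a'\hat\theta\pm t_{B-1}\,\hat s\,\frac{\rho^{1/3}}{\sqrt{1-q_2}},\qquad a'\bar\theta^*\pm t_{B-1}\,\hat s\,\Big(\frac{q_2}{1-q_2}+\frac1B\Big)^{1/2} \tag{3}
$$
*have coverage tending to $1-2\alpha$.*

*Proof:* The sample variance of $Y_1,\dots,Y_B$ is independent of $(T,M,\bar Y)$. By Theorem 1, both pivots therefore converge to Student's distribution. ∎

## 3. A NUMERICAL COMPARISON OF THE INTERVALS

Table 1 is computed from Corollary 1 and from Theorem 2 below. It involves no simulation.

*Table 1: Limiting coverage, in percent, of two-sided intervals at three nominal levels.*

| Resampling method | Interval | $K$ | 80% | 90% | 95% |
|---|---|---|---|---|---|
| Ordinary | basic | 0.677 | 61.5 | 73.5 | 81.6 |
| Ordinary | percentile | 1.896 | 98.5 | 99.8 | 99.98 |
| Subsampling, $b/n\to0.1$ | basic | 0.719 | 64.3 | 76.3 | 84.1 |
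| Symmetrized (Theorem 2) | basic | 1.126 | 85.1 | 93.6 | 97.3 |
| Symmetrized (Theorem 2) | percentile | $\infty$ | 100 | 100 | 100 |

In units of $s_n$, the limiting ordinary bootstrap distribution has standard deviation $2^{1/3}\sqrt{1-q_2}\approx1.114$. The common length of the two intervals is therefore nearly right, and the trouble lies in their centres. The limiting centre of the basic interval has standard deviation $1.646$, and that of the percentile interval has standard deviation $0.588$.

For the ordinary bootstrap, the multipliers of $t_{B-1}\hat s$ in (3) are $0.897$ and $(0.278+1/B)^{1/2}$. The limit law of the bagged estimator has variance $0.345+1.242/B$, so two replicates already improve on $\hat\theta$. If $B\to\infty$ after $n\to\infty$, the second interval in (3) has $0.588$ times the length of the infeasible interval $a'\hat\theta\pm zs_n$.

## 4. CHERNOFF'S MODAL ESTIMATOR AND THE LEAST MEDIAN OF SQUARES

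Let $P=N(\theta_0,I_d)$, and let $A(\theta)$ be the closed ball with centre $\theta$ and radius $\sqrt d$. The best such ball holds about half of the data. We assume that ties are broken equivariantly under translations and orthogonal maps. Any measurable rule acquires this property if the sample is first centred at its mean and subjected to a uniformly random orthogonal map.

Let $\tilde\theta$ be an estimator with the same equivariance and with $|\tilde\theta-\theta_0|=o_P(\sqrt d\,n^{-1/3})$, such as the sample mean. The *symmetrized bootstrap* draws $n$ points with replacement from the $2n$ points $X_i$ and $2\tilde\theta-X_i$. Its basic interval subtracts the quantiles of $a'(\hat\theta^*-\tilde\theta)$ from $a'\hat\theta$.

**THEOREM 2.** *In this setting, suppose that $d\to\infty$ and $d\log^6n=o(n^{2/3})$.*

*(a) Condition 1 holds, with $s_n=(27/16)^{1/6}n^{-1/3}$.*

*(b) Under the symmetrized bootstrap, the conditional law of $a'(\hat\theta^*-\tilde\theta)/s_n$ converges in probability to $N(0,\tau^2)$. Here $\tau=(c_S/c_O)^{2/3}\approx1.126$, with $c_O$ and $c_S$ given by (5) below. The coverage of the basic interval tends to $2\Phi(\tau z)-1$, and that of the percentile interval tends to 1.*

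Next consider the regression $y=\mu_0+x'\theta_0+e$, with pairs $(x,y)$ resampled. Let
$$
A(\theta,\mu,h)=\{|y-\mu-x'\theta|\le h\}.
$$
The least median of squares fit $(\hat\theta,\hat\mu,\hat h)$ minimizes $h$ among the sets of this form that contain at least half of the sample. We assume the following.

(R1) The covariate $x$ is a standard normal vector times an independent positive scalar whose law does not depend on $n$. Its first coordinate $x_1$ has variance 1.

(R2) The error $e$ is independent of $x$. It has a fixed symmetric density $f$, nonincreasing on $[0,\infty)$, with a bounded continuous derivative. At the median $h_0$ of $|e|$, $f'(h_0)<0$.

(R3) On designs of full rank, tie-breaking is regression equivariant and equivariant under orthogonal maps of $x$.

A resample with a singular design has vanishing probability and can be ignored.

**THEOREM 3.** *Assume (R1) to (R3), $d\to\infty$ and $d/n\to0$. Then the conclusions of Theorem 1 and Corollaries 1 and 2 hold for the slopes $\hat\theta$, with $\sigma^2=2f(h_0)E|x_1|$ and $v=2|f'(h_0)|$.*

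Both proofs use results from the Appendix. By equivariance we take $\theta_0=0$ and $\mu_0=0$.

*Proof of Theorem 2:* (a) Take $\sigma^2=\sqrt2/(\pi\sqrt d)$ and $v=(\pi d)^{-1/2}$. Then $\epsilon=2^{1/6}\sqrt d\,n^{-1/3}\to0$, and $N$ is a constant multiple of $n^{2/3}$. Parts (i), (ii) and (vi) follow.

For the drift, put $\lambda=|\theta|^2/2$ and let $J$ be Poisson with mean $\lambda$. The Poisson representation of the noncentral chi-square law gives
$$
-\frac{\partial}{\partial\lambda}PA(\theta)=Ep_J,\qquad p_j=\frac{e^{-d/2}(d/2)^{d/2+j}}{\Gamma(d/2+j+1)}.
$$
Here $p_0\sim v$ and $e^{-j(j+1)/d}\le p_j/p_0\le1$. By Jensen's inequality,
$$
e^{-(\lambda^2+2\lambda)/d}\le Ep_J/p_0\le1.
$$
Integration gives the first half of (iii). Integrating up to $\min(\lambda,\sqrt d)$ gives (v).

For the second half of (iii), let $U$ be uniform on the unit sphere. When $|\theta|\le R\epsilon$, the ray in direction $U$ leaves $A(\theta)$ at distance
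$$
U'\theta+\{d-|\theta|^2+(U'\theta)^2\}^{1/2}=\sqrt d+U'\theta+O(\epsilon^2/\sqrt d).
$$
The density $f_d$ of $|X|$ is $\pi^{-1/2}+o(1)$ within $o(1)$ of $\sqrt d$, and $E|U_1|\sim\{2/(\pi d)\}^{1/2}$. Hence $P|g_s-g_t|=\sigma^2\epsilon\{|s-t|+o(1)\}$.

For (iv), move the centre of the ball at unit speed in a direction $u$. With $Y=\sqrt d\,U$, the boundary sweeps out probability at a rate of at most
$$
d^{-1/2}f_d(\sqrt d)\,E\big(|u'Y|\,e^{-\theta'Y-|\theta|^2/2}\big).
$$
Use $|y|\le k\cosh(y/k)$ with $k=1+|\theta|$, together with $Ee^{w'Y}\le e^{|w|^2/2}$. The rate is then at most $C\sigma^2(1+|\theta|)$, which gives (iv).

(b) The point $2\tilde\theta-X_i$ lies in $A(\theta)$ exactly when $X_i$ lies in $A(2\tilde\theta-\theta)$. In the notation (11), the $j$th rescaled replicate therefore maximizes
$$
Z_j^+(t)+Z_j^-(\tilde t-t),\qquad \tilde t=2\tilde\theta/\epsilon=o_P(1).
$$
By Lemma 4, this replicate is $O_P(1)$ and maximizes $Z_j$ up to $o_P(1)$. By Lemma 6, distinct replicates are asymptotically orthogonal and have limiting length $\tau r_0$.

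The argument given for Theorem 1 now shows that the $a'\hat\theta_j^*/s_n$ are asymptotically i.i.d. $N(0,\tau^2)$, and that their conditional law converges to this nonrandom limit. Rotation invariance gives $a'\tilde\theta=o_P(s_n)$. Since $a'\hat\theta/s_n\Rightarrow N(0,1)$, both coverage statements follow. ∎

*Proof of Theorem 3:* Let $\psi_h(w)=\Pr(|e-w|\le h)$. This function is even and nonincreasing in $|w|$, and $\psi_h''(w)=f'(w+h)-f'(w-h)$. Put
$$
g_{t,u,p}=I_{A(\epsilon t,\epsilon u,h_0+\epsilon p)}-I_{A(0,0,h_0+\epsilon p)}.
$$
Then $Pg_{t,u,p}=E\psi_h\{\epsilon(u+|t|x_1)\}-\psi_h(0)$, with $h=h_0+\epsilon p$. By Taylor's formula and dominated convergence,
$$
Pg_{t,u,p}/(v\epsilon^2)=-(|t|^2+u^2)/2+o(1)
$$
uniformly on bounded sets.

For $h$ near $h_0$ we have $\psi_h(w)-\psi_h(0)\le-\min(w^2,1)/C$. Restricting the expectation to the event $\{ux_1\ge0,\ |x_1|\ge1/2\}$ gives (v) in the variable $(t,u)$, uniformly in $|p|\le1$.

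The probability that $e$ lies in exactly one of two intervals of half-width $h_0$, centred at $w_1$ and $w_2$, is $2f(h_0)|w_1-w_2|+O(w_1^2+w_2^2)$. The sets $A(\theta,\mu,h)$ have VC dimension $O(d)$, and their indicators are Lipschitz in $L_1(P)$ in all three arguments. Also $N/d$ is a constant multiple of $(n/d)^{2/3}$. Consequently, Lemmas 3 and 4 hold with the index $(t,u,p)$, $|p|\le1$. Moreover, for each fixed $u$, the functions $g_{t,u,0}-g_{0,u,0}$ satisfy (i) to (iv).

Let $Q$ be the empirical distribution of the sample or of one resample. Let $(\hat t,\hat u,\hat p)$ be the corresponding rescaled fit, and put $Z(t,u,p)=nQg_{t,u,p}/\sqrt{Nd}$. The global bound in Lemma 3 gives $\sup|QA-PA|=O_P(\sqrt{d/n})$. Since $\sup_{\theta,\mu}PA(\theta,\mu,h)=\psi_h(0)$ and $f(h_0)>0$, it follows that $\hat h-h_0=O_P(\sqrt{d/n})$. Thus $\hat p=o_P(1)$.

Every set of half-width $\hat h-1/n$ has $Q$-mass below $1/2$. By Lemma 3,
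$$
n\{QA(0,0,\hat h)-QA(0,0,\hat h-1/n)\}=o_P(\sqrt{Nd}).
$$
Therefore
$$
Z(\hat t,\hat u,\hat p)\ge\sup_{t,u}Z\{t,u,\hat p-1/(n\epsilon)\}-o_P(1).
$$
By Lemma 4, $(\hat t,\hat u)$ is $O_P(1)$ and maximizes $Z(\cdot,\cdot,0)$ up to $o_P(1)$.

For fixed $u$, Chebyshev's inequality gives $Z(0,u,0)\to-u^2/2$ in probability. For large $R$, Lemma 6 then shows that $\sup_{|t|\le R}Z(t,u,0)$ tends to a constant minus $u^2/2$. By equicontinuity this holds uniformly for bounded $u$. Hence $\hat u=o_P(1)$, and $\hat t$ maximizes $Z(\cdot,0,0)$ up to $o_P(1)$. Lemma 6 thus applies to the slopes. The maps $(x,y)\mapsto(Ox,y)$ give (vi), and the proof of Theorem 1 applies unchanged. ∎

## 5. CONCLUSION

In the rotation invariant problems considered here, a growing dimension does not make the bootstrap consistent, but it reduces the failure to the two constants in (1). These constants explain why intervals of equal length cover so differently, and they give exact intervals from ordinary replicates.

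The results have two limitations. We have no rate of convergence in $d$, and the coverages simulated by Léger and MacGibbon for $d=1$ are far from the first two rows of Table 1. The corrections should therefore not be used with only a few parameters. Symmetry is also essential to our proof, and we do not claim the same constants when the local variance and the curvature define different geometries.

## APPENDIX

We first find the angle between the maximizers of two correlated Gaussian fields on the unit sphere $\mathbb S\subset\mathbb R^d$. We then compare the resampled criteria with these fields.

### Two Gaussian fields

Let $\xi_0(q)=(1-\sqrt{1-q})/\sqrt2$. We consider two cases:
$$
\begin{aligned}
\text{(O)}\quad&\xi=\xi_0,&&\zeta(q)=\kappa(\sqrt\omega-\sqrt{\omega-q})/\sqrt2,\quad 0<\kappa<1\le\omega;\\
\text{(S)}\quad&\xi(q)=\tfrac32\xi_0(q)+\tfrac12\xi_0(-q),&&\zeta(q)=\tfrac12\xi_0(q)+\tfrac12\xi_0(-q).
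\end{aligned}
$$
Let $G_1,G_2$ be continuous, centred, jointly Gaussian fields on $\mathbb S$ with
$$
EG_j(u)G_j(w)=\xi(u'w),\qquad EG_1(u)G_2(w)=\zeta(u'w).
$$
Put $\phi=\sqrt{\xi''}$ and $m=\phi'/\phi^2$. Three facts hold in both cases.

(F1) The power series of $\xi$, $\zeta$ and $\xi-\zeta$ have nonnegative coefficients, and $\xi'(0)>\zeta'(0)$. Both $\xi$ and $\zeta$ are convex on $[-1,1]$, with derivatives bounded in absolute value by $C(1-|q|)^{-1/2}$.

(F2) On $(0,1)$, $m$ is positive, strictly increasing and at most $C(1-q)^{-1/4}$.

(F3) For either sign, $\zeta''(\pm s)/\xi''(s)$ lies in $(0,1)$ and is nonincreasing on $[0,1)$.

These follow from $\xi_0''(q)=2^{-5/2}(1-q)^{-3/2}$. The monotonicity in (F2) is strict concavity of $1/\phi$. In case (S), it holds because $1/\phi$ is a multiple of a weighted power mean of order $-2$ of $(1-q)^{3/4}$ and $(1+q)^{3/4}$.

All our Gaussian fields satisfy $E\{G(s)-G(t)\}^2\le C|s-t|$ on $\mathbb S$ or, later, on $\mathbb R^d$. Dudley's entropy bound then gives, for $\eta\le R$,
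$$
E\sup_{|s|,|t|\le R,\ |s-t|\le\eta}|G(s)-G(t)|\le C\{d\eta\log(2R/\eta)\}^{1/2}. \tag{4}
$$
We also use Gaussian concentration in the following form: the variance of a supremum is at most the largest pointwise variance.

Let $q_*$ be the unique root in $(0,1)$ of $\xi'(q)=q\xi''(q)$. Define $c$ and $\bar q\in[-q_*,q_*]$ by
$$
c=q_*\phi(q_*)+\int_{q_*}^1\phi(s)\,ds,\qquad \zeta'(\bar q)=\bar q\,\xi''(q_*). \tag{5}
$$

In case (O), $q_*=2/3$ and $c=c_O=(27/2)^{1/4}$. The equation for $\bar q$ has a unique solution, which is positive and satisfies
$$
\bar q^2(\omega-\bar q)=4\kappa^2/27. \tag{6}
$$
In case (S), $q_*\approx0.6174$ and $c=c_S\approx1.1946\,c_O$. The only solution is $\bar q=0$, since $\zeta'$ is odd, is convex on $[0,1)$, and satisfies $\zeta'(q_*)<\xi'(q_*)$.

The lower bound below is a version of the two-stage construction of Sellke (2024), which builds on Bolthausen (2014) and Subag (2021).

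**LEMMA 1.** $\liminf_{d\to\infty}d^{-1/2}E\max_{\mathbb S}G_1\ge c$.

*Proof:* Extend $G=G_1$ to the unit ball with covariance $\xi(x'y)$. The extension is smooth in the interior. Fix $0=t_0<\dots<t_k=1$, and put $D_0=\xi'(0)$ and $D_j=\xi'(t_j)-\xi'(t_{j-1})$ for $0<j<k$.

Given orthonormal vectors $e_1,\dots,e_k$, let $x_j=\sum_{i\le j}(t_i-t_{i-1})^{1/2}e_i$. Let $V_0=\nabla G(0)$. For $0<j<k$, let $V_j$ be the projection of $\nabla G(x_j)-\nabla G(x_{j-1})$ on the orthogonal complement of $e_1,\dots,e_j$. We have
$$
\begin{aligned}
\operatorname{cov}\{w'\nabla G(x),\tilde w'\nabla G(y)\}&=\xi'(x'y)\,w'\tilde w+\xi''(x'y)(w'y)(\tilde w'x),\\
\operatorname{cov}\{G(x),w'\nabla G(y)\}&=\xi'(x'y)\,w'x.
\end{aligned}
$$
Since $x_i'x_j=t_{\min(i,j)}$, the $V_j$ are independent, and $V_j$ has covariance $D_jI$ on its subspace. Also $G(x_k)-\sum_jx_k'V_j$ is independent of all of them.

Now choose $e_{j+1}=V_j/|V_j|$ recursively. Each $V_j$ is a linear function of $G$, selected on the basis of $V_0,\dots,V_{j-1}$. By induction, the conditional law of $G$ given $V_0,\dots,V_j$ is therefore the Gaussian law computed as if the selected vectors had been fixed. Hence
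$$
EG(x_k)=\sum_{j<k}\{(t_{j+1}-t_j)D_j\}^{1/2}E\chi_{d-j},
$$
and the lower limit in the lemma is at least $\sum_j\{(t_{j+1}-t_j)D_j\}^{1/2}$.

For $j<J$, take $t_{j+1}=\xi'(t_j)/\xi''(q_*)$. These steps contribute $t_J\phi(q_*)$. The strictly convex function $\xi'$ has tangent $t\mapsto t\xi''(q_*)$ at $q_*$, so $t_J\uparrow q_*$ as $J\to\infty$. Space the remaining points equally in $[t_J,1]$. As their number grows, their contribution has lower limit at least $\int_{t_J}^1\phi$. Let $J\to\infty$. ∎

The upper bound uses the interpolation of Guerra (2003) in the form due to Aizenman, Sims and Starr (2003). Its use for two fields, including the rescaling of $m$, follows Talagrand (2006), Chen et al. (2015) and Chen and Sen (2017). Since $\xi'(1)=\infty$ here, we stop the interpolation short of 1.

We need the following property of Ruelle cascades (Panchenko, 2013, Theorem 2.9). Given $0<m_1<\dots<m_k<\beta$, there are random probability weights $\pi_\nu$ on the leaves $\nu\in\mathbb N^k$ of an infinitely branching tree for which the following holds. Attach independent Gaussian vectors to the vertices, root included, identically distributed within each level and independent of the weights. Let $F(\nu)$ be a Lipschitz function $F_k$ of the vectors on the path to $\nu$. Then
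$$
\beta^{-1}E\log\sum_\nu\pi_\nu e^{\beta F(\nu)}=EF_0,\qquad F_{j-1}=m_j^{-1}\log E_je^{m_jF_j}, \tag{7}
$$
where $E_j$ integrates the vector at level $j$.

**LEMMA 2.** *We have $d^{-1/2}E\max_{\mathbb S}G_1\to c$. For every small $\eta>0$,*
$$
\limsup_{d\to\infty}\ d^{-1/2}E\max\{G_1(u_1)+G_2(u_2):|u_1'u_2-\bar q|\ge\eta\}<2c.
$$

*Proof:* Fix a small $\delta>0$ and $q$ with $|q|\le1-\delta$. Let $e=\pm1$ satisfy $q=e|q|$. Let $\mathcal U\subset\mathbb S^2$ consist of at most $\exp(Ld)$ pairs, all with $|u_1'u_2-q|\le\delta$. We first bound
$$
\mathcal E=d^{-1/2}E\max_{\mathcal U}\{G_1(u_1)+G_2(u_2)\}.
$$

*Step 1: comparison.* Put $p(s)=e\min(s,|q|)$ and $\gamma(s)=I\{s<|q|\}\,\zeta''(es)/\xi''(s)$. Writing $p$ for $p(s)$, define
$$
\Sigma_\pm(s)=\xi'(s)\pm e\zeta'(p),\qquad \Theta(s)=2\{s\xi'(s)-\xi(s)+p\zeta'(p)-\zeta(p)\}.
$$
These functions are nonnegative and increasing, with $\Sigma_\pm'=(1\pm\gamma)\xi''$ and $\Theta'=2s(1+\gamma)\xi''$.

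Take a partition $q_*=s_0<\dots<s_k=1-\delta$. Set $\beta=\delta^{-1/3}$ and $m_j=m(s_{j-1})/\{1+\gamma(s_{j-1})\}$. By (F2) and (F3), $0<m_1<\dots<m_k<\beta$ when $\delta$ is small.

By summing independent Gaussian variables along paths, construct independent processes $z_\pm(\nu)\in\mathbb R^d$ and $y(\nu)\in\mathbb R$, independent of $G_1$ and $G_2$. Their covariances are to be $\Sigma_\pm(s_j)I$ and $\Theta(s_j)$ for leaves whose last common ancestor is at level $j$. With $u_\pm=(u_1\pm eu_2)/\sqrt2$, let
$$
X(u,\nu)=G_1(u_1)+G_2(u_2)+y(\nu),\qquad Y(u,\nu)=z_+(\nu)'u_++z_-(\nu)'u_-.
$$
Write $D_f(x,y)=f(x)-f(y)-f'(y)(x-y)$. For two indices $(u,\nu)$ and $(\tilde u,\tilde\nu)$, with corresponding value $s=s_j$, the covariance of $X$ minus that of $Y$ is
$$
D=D_\xi(u_1'\tilde u_1,s)+D_\xi(u_2'\tilde u_2,s)+D_\zeta(u_1'\tilde u_2,p)+D_\zeta(u_2'\tilde u_1,p).
$$
By (F1), $D\ge0$ always, and $D\le C\sqrt\delta$ when the two indices coincide.

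Let $\mathcal F(X)=(\beta d)^{-1}E\log\sum_{u,\nu}\pi_\nu\exp\{\beta\sqrt d\,X(u,\nu)\}$. By Gaussian integration by parts, the derivative of $\mathcal F(\sqrt r\,X+\sqrt{1-r}\,Y)$ in $r$ is $\beta/2$ times the difference between an average of diagonal values of $D$ and an average of general values. Hence
$$
\mathcal F(X)\le\mathcal F(Y)+C\delta^{1/6}. \tag{8}
$$

*Step 2: evaluation.* By (7),
$$
\mathcal F(X)\ge\mathcal E+\tfrac12\sum_jm_j\{\Theta(s_j)-\Theta(s_{j-1})\}.
$$
As the mesh tends to zero, the last term tends to $\int_{q_*}^{1-\delta}s\phi'(s)\,ds$.

In $\mathcal F(Y)$, replace the sum over $u$ by its largest term, at a cost of at most $L/\beta$. Take $|\lambda|\le\phi(q_*)/2$ and put $\Lambda_\pm=\phi(1-\delta)\pm\lambda$. Since $|u_\pm|^2=1\pm eu_1'u_2$,
$$
\sqrt d\max_{\mathcal U}Y\le\frac{|z_+|^2}{2\Lambda_+}+\frac{|z_-|^2}{2\Lambda_-}+d\{\phi(1-\delta)+\lambda|q|+|\lambda|\delta\}.
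$$
The recursion in (7) is monotone, so we may apply it to this upper bound, one coordinate at a time. For a standard normal $g$ and $m_j\Delta<\Lambda$, direct integration gives
$$
\frac1{m_j}\log E\exp\frac{m_j(x+\sqrt\Delta\,g)^2}{2\Lambda}
=\frac{x^2}{2(\Lambda-m_j\Delta)}+\frac1{2m_j}\log\frac{\Lambda}{\Lambda-m_j\Delta}
\le\frac{x^2+\Delta}{2(\Lambda-m_j\Delta)}.
$$
As the mesh tends to zero, the successive denominators converge uniformly to $\Lambda_\pm-\int_s^{1-\delta}m(1+\gamma)^{-1}d\Sigma_\pm$. These limits are
$$
\Lambda_+(s)=\phi(s)+\lambda,\qquad \Lambda_-(s)=\phi(s)-\lambda+\int_s^1\frac{2\gamma\phi'}{1+\gamma}. \tag{9}
$$
Both are at least $\phi(q_*)/2$, so all the integrations are legitimate for fine partitions. Since $\phi$ increases, integration by parts gives $\phi(1-\delta)-\int_{q_*}^{1-\delta}s\phi'\le c$. Substituting in (8), we obtain
$$
\mathcal E\le\Psi(q,\lambda)+C\delta^{1/6}+L\delta^{1/3}, \tag{10}
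$$
where
$$
\Psi(q,\lambda)=c+\lambda|q|+\frac12\sum_\pm\Big\{\frac{\Sigma_\pm(q_*)}{\Lambda_\pm(q_*)}+\int_{q_*}^1\frac{d\Sigma_\pm(s)}{\Lambda_\pm(s)}\Big\}.
$$

*Step 3: the strict inequality.* We have $\Sigma_++\Sigma_-=2\xi'$ and $\xi'(q_*)=q_*\phi(q_*)^2$. If $\lambda=0$ and the integral in (9) is dropped, $\Psi$ therefore becomes $2c$. Thus $\Psi(q,0)\le2c$, strictly when $|q|>q_*$.

If $|q|\le q_*$, then $\gamma=0$ on $[q_*,1)$, so that $\Psi(q,0)=2c$ and
$$
\partial_\lambda\Psi(q,0)=e\{q-\zeta'(q)/\xi''(q_*)\}.
$$
This vanishes only at $\bar q$. Hence $\inf_\lambda\Psi(q,\lambda)<2c$ for every $q\ne\bar q$.

By dominated convergence, $\Psi(\cdot,\lambda)$ is continuous on $[-1,0]$ for $e=-1$ and on $[0,1]$ for $e=1$, with the convention $1/\infty=0$. The infimum over $\lambda$ is thus upper semicontinuous on each interval. It is consequently bounded away from $2c$ on $\{|q-\bar q|\ge\eta/2\}$.

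*Step 4: the whole sphere.* Take an $\eta'$-net of $\mathbb S$ with at most $(3/\eta')^d$ points, where $\eta',\delta<\eta/8$. Divide the pairs of net points into $O(1/\delta)$ classes $\mathcal U$ as above, with $L=2\log(3/\eta')$. The maximum over each class has bounded variance. The expected maximum over a union of classes therefore exceeds the largest individual expectation by $O(\delta^{-1/2})$ at most.

Apply (10) and (4), and let $d\to\infty$, $\delta\to0$ and $\eta'\to0$ in that order. This proves the second assertion. Using all the classes gives $\limsup 2d^{-1/2}E\max G_1\le2c$, and Lemma 1 completes the first. ∎

### The resampled criteria

Let $W_{ij}$ be the number of appearances of $X_i$ in the $j$th resample, and set $b=n$ for the bootstrap. Define
$$
Z_0(t)=\frac1{\sqrt{Nd}}\sum_ig_t(X_i),\qquad Z_j(t)=\frac{n/b}{\sqrt{Nd}}\sum_iW_{ij}g_t(X_i).
$$
For the symmetrized bootstrap, let $W_{ij}^+$ and $W_{ij}^-$ count $X_i$ and its reflection, and define instead
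$$
Z_j^\pm(t)=\frac1{\sqrt{Nd}}\sum_iW_{ij}^\pm g_t(X_i),\qquad Z_j(t)=Z_j^+(t)+Z_j^-(-t). \tag{11}
$$
Lemmas 3 to 6 assume parts (i) to (iv) of Condition 1. Write $\bar g_t=g_t-Pg_t$.

**LEMMA 3.** *Let $w_1,\dots,w_n$ be nonnegative integer random variables, independent of the data, with $\Pr(w_i\ge k)\le Cpe^{-k}$ for all $k\ge1$ and some $p\le1$. There is a sequence $\delta_n\to0$ such that, for all $R\ge1$ and $0<\eta\le R$,*
$$
E\sup_{|s|,|t|\le R,\ |s-t|\le\eta}\Big|\sum_iw_i(\bar g_s-\bar g_t)(X_i)\Big|\le C\sqrt{Nd}\,\big[\{pR\eta\log(2R/\eta)\}^{1/2}+\delta_nR\big].
$$
*Also, $E\sup_\theta|\sum_iw_i\{I_{A(\theta)}(X_i)-PA(\theta)\}|\le C\sqrt{nd}$.*

*Proof:* We use two standard bounds for the expected supremum of centred sums of $l\le n$ uniformly bounded terms whose second moments are at most $V\le1$.

- For $e^L$ functions with $L\ge1$, Bernstein's inequality gives $C(\sqrt{lVL}+L)$.
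- For indicators from a class of VC dimension $O(d)$, or their differences, the same bound holds with $L=d\log(2/V)$. This follows from Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1) and the usual VC covering bound.

Let $\ell=\log(n/d)$, and consider first an unweighted sum of $l$ terms. Chain along Euclidean nets of mesh $\eta_j=2^{-j}\eta$ and size at most $(3R/\eta_j)^d$, stopping as soon as $\eta_j\le d/(NR)$. If $\eta$ is already that small, no chaining is needed.

By (iv), the links at level $j$ have second moments at most $CR\eta_jN/n$, and we apply the first bound to them. The final remainders have second moments at most $Cd/n$, so they contribute at most $Cd\ell$ by the second bound. The total is at most $A_1\sqrt l+A_2$, where
$$
A_1=C\{NdR\eta\log(2R/\eta)/n\}^{1/2},\qquad A_2=Cd\ell^2R.
$$
The total is also at most $2l$, so $A_2$ may be replaced by $\min(A_2,2l)$.

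Now write $w_i=\sum_{k\ge1}I\{w_i\ge k\}$ and condition on the weights. The $k$th layer has at most $Cpne^{-k}$ terms on average. By Jensen's inequality, the sum over layers is at most $CA_1\sqrt{pn}+A_2\ell+Cd$. Take $\delta_n=\ell^3\sqrt{d/N}$, which tends to zero by (i). The last assertion follows from the same layering with $V=1$. ∎

**LEMMA 4.** *Each process $Z$ among the $Z_j$ and $Z_j^\pm$ is asymptotically equicontinuous in probability on balls of fixed radius. If (v) also holds, then for each fixed $R\ge1$,*
$$
\Pr\Big\{\sup_{|t|\ge R}Z(t)>-R^2/C\Big\}\le C/R+o(1).
$$

*Proof:* It suffices to treat a single weighted sum. This is a centred sum plus $Pg_t/(v\epsilon^2)$ times a factor equal to 1 or to $1/2+o_P(1)$. Equicontinuity follows from (iii) and Lemma 3.

By (v), with probability tending to one, the drift is at most $-\min(|t|^2,n/\sqrt{Nd})/C$. The centred sum is globally $O_P(\sqrt{n/N})=o_P(n/\sqrt{Nd})$, and its expected supremum over $|t|\le r$ is at most $Cr$ for $r\ge1$. Apply Markov's inequality on the shells $2^kR\le|t|\le2^{k+1}R$ and sum over $k$. ∎

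Let $B_0,B_1,\dots$ be independent Lévy Brownian fields on $\mathbb R^d$, with covariance $H(s,t)=(|s|+|t|-|s-t|)/2$. Put $\mathcal G_0=B_0$. For $j\ge1$, put
$$
\mathcal G_j=B_0+(1/\rho-1)^{1/2}B_j,
$$
or, for the symmetrized bootstrap, $\mathcal G_j(t)=\{B_0(t)+B_0(-t)\}/2+B_j(t)$. Let
$$
\mathcal Z_j(t)=d^{-1/2}\mathcal G_j(t)-|t|^2/2.
$$
The next comparison uses Lindeberg's method as in Chatterjee (2006). Dembo, Montanari and Sen (2017) make a similar passage from sparse to Gaussian criteria for random graphs.

**LEMMA 5.** *Fix $j\ne k$ and $R$. For any nonrandom nonempty sets $\mathcal T_n\subset\{(s,t):|s|,|t|\le R\}$,*
$$
\sup_{\mathcal T_n}\{Z_j(s)+Z_k(t)\}=E\sup_{\mathcal T_n}\{\mathcal Z_j(s)+\mathcal Z_k(t)\}+o_P(1).
$$

*Proof:* We first make the weights independent. For the two bootstraps, stop the sequence of draws at an independent Poisson time with mean $n$. For subsampling, stop a random permutation at an independent binomial $(n,b/n)$ time. The new counts $w_i$ are independent. They are Poisson(1), Poisson(1/2) or Bernoulli$(b/n)$, according to the scheme.

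The differences $W_i-w_i$ have a common sign, their total is $O_P(\sqrt n)$, and for $l\ge1$,
$$
\Pr(|W_i-w_i|\ge l)\le\min(n^{-1/2},2/l!)\le Cn^{-1/4}e^{-l}.
$$
By Lemma 3 and (iii), the replacement changes each process by $o_P(1)$, uniformly on balls.

By Lemma 4 and (4), it now suffices to treat sets with $|\mathcal T_n|\le e^{Ld}$ for a fixed $L$. Index their elements by $x$. The process has the form
$$
Z(x)=\mu(x)+(Nd)^{-1/2}\sum_iU_i(x),
$$
with i.i.d. centred $U_i$. Since $2Pg_sg_t=P|g_s|+P|g_t|-P|g_s-g_t|$, part (iii) gives
$$
(n/N)Pg_sg_t=H(s,t)+o(1),\qquad (n/N)(Pg_t)^2=O(d/n).
$$
Insert the first two moments of the weights. The mean of $Z$ then agrees with that of $\mathcal Z_j(s)+\mathcal Z_k(t)$ to within $o(1)$, and its covariance agrees to within $o(1/d)$, both uniformly.

Moreover,
$$
E|U_i(x)|^3e^{|U_i(x)|}\le CN/n. \tag{12}
$$
Indeed, the weights have all exponential moments and $P|g_t|\le CN/n\le C$. The same bound holds for independent Gaussian vectors $\tilde U_i$ with the covariance of $U_i$. Let $\tilde Z$ be the process built from these.

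For fixed $\beta\ge1$, put $F(z)=(\beta d)^{-1}\log\sum_xe^{\beta dz(x)}$, so that $0\le F(z)-\max z\le L/\beta$. Let $\langle\cdot\rangle_z$ denote the average over $x$ with weights proportional to $e^{\beta dz(x)}$. If $\chi$ has three bounded derivatives, the third derivative of $\chi\circ F$ at $z$ in a direction $U$ is at most $C(\beta d)^2\langle|U|^3\rangle_z$ in absolute value.

Put $\lambda=\beta\sqrt{d/N}$, which tends to zero. For $0\le r\le(Nd)^{-1/2}$,
$$
\langle|U|^3\rangle_{z+rU}\le\langle|U|^3e^{\lambda|U|}\rangle_z\,\langle e^{\lambda|U|}\rangle_z\le\langle|U|^3e^{2\lambda|U|}\rangle_z.
$$
The first step uses Jensen's inequality. The second holds because increasing functions of $|U|$ are positively correlated.

Replace $U_i$ by $\tilde U_i$ one index at a time, expanding around the sum $z$ of the other terms, which is independent of both. The terms of order at most two cancel in expectation. By (12), the total change in $E\chi(F)$ is at most
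$$
Cn(\beta d)^2(Nd)^{-3/2}\,N/n=C\beta^2\sqrt{d/N}\to0.
$$
The Gaussian Poincaré inequality gives $\operatorname{var}F(\tilde Z)=O(1/d)$. Taking $\chi(y)=1-\exp[-\{y-EF(\tilde Z)\}^2]$, we conclude that $F(Z)=EF(\tilde Z)+o_P(1)$.

Finally, Gaussian interpolation as in (8) shows that the errors in the mean and covariance change $EF$ by $o(1)$. Let $\beta\to\infty$. ∎

Put $c_0=c_O$. For $j\ge1$, put $c_j=c_O/\sqrt\rho$, or $c_j=c_S$ for the symmetrized bootstrap. The function $c_j\sqrt r-r^2/2$ has the unique maximizer $r_j=(c_j/2)^{2/3}$. Call its maximum $z_j$. In particular, $r_0=(27/32)^{1/6}$.

**LEMMA 6.** *For $R>r_j$, $\sup_{|t|\le R}Z_j(t)\to z_j$ in probability. Suppose that $|\hat t_j|=O_P(1)$ and $Z_j(\hat t_j)\ge z_j-o_P(1)$ for each $j$. Then the following limits hold in probability:*

*(a) $|\hat t_j|\to r_j$;*

*(b) for distinct $j,k\ge1$, the cosine of the angle between $\hat t_j$ and $\hat t_k$ tends to $q_2$, or to 0 for the symmetrized bootstrap;*

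*(c) for the ordinary bootstrap and for subsampling, the cosine of the angle between $\hat t_0$ and $\hat t_j$, $j\ge1$, tends to $q_1$.*

*Proof:* The kernel $H$ is homogeneous of degree one, and on $\mathbb S$ it equals $\xi_0(u'w)$ plus a constant. Such constants affect neither increments nor expected maxima. Lemma 2, concentration and (4) therefore give
$$
E\sup_{r\le R}\Big|\sup_{|t|=r}\mathcal Z_j(t)-\big(c_j\sqrt r-r^2/2\big)\Big|\to0. \tag{13}
$$
Apply Lemma 5 with the second argument fixed at 0, first on the whole ball and then on its subset $\{||t|-r_j|\ge\eta\}$. This gives the first assertion and (a).

For the angles, consider two of the fields $u\mapsto\mathcal G_j(r_ju)$ on $\mathbb S$. After multiplication by positive constants, and up to additive constants in their covariances, they form one of the pairs in Lemma 2:

- Two symmetrized replicates give case (S).
- Two ordinary replicates or subsamples give case (O), with $\kappa=\rho$ and $\omega=1$.
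- For the sample and one such replicate, $r_j=\rho^{-1/3}r_0$, and the normalized cross-covariance is
$$
\Big(\frac{\rho}{r_0r_j}\Big)^{1/2}H(r_0u,r_jw)=\text{constant}-\Big\{\frac{\rho(\omega-u'w)}2\Big\}^{1/2},\qquad\omega=\frac{\rho^{1/3}+\rho^{-1/3}}2.
$$
This is case (O) with $\kappa=\sqrt\rho$.

By (6), the corresponding values of $\bar q$ are $0$, $q_2$ and $q_1$.

The strict gap in Lemma 2 persists for $a_1G_1+a_2G_2$ with $0<a_1\le a_2$, as is seen by writing this sum as $a_1(G_1+G_2)+(a_2-a_1)G_2$. Let $\mathcal T_n$ be the set of pairs whose lengths are within $\eta'$ of $r_j$ and $r_k$, and whose cosine differs from $\bar q$ by at least $\eta$. By Lemma 2 and (4), for $\eta'$ small enough,
$$
\limsup E\sup_{\mathcal T_n}\{\mathcal Z_j(s)+\mathcal Z_k(t)\}<z_j+z_k.
$$
Lemma 5 now gives $\Pr\{(\hat t_j,\hat t_k)\in\mathcal T_n\}\to0$. Together with (a), this proves (b) and (c). ∎

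**Proof of Theorem 1.** Put $\hat t_0=(\hat\theta-\theta_0)/\epsilon$ and $\hat t_j=(\hat\theta_j^*-\theta_0)/\epsilon$. These vectors maximize the $Z_j$, and $Z_j(0)=0$, so their lengths are $O_P(1)$ by Lemma 4.

Let $\mathbf T$ be the matrix with columns $\hat t_0/r_0,\dots,\hat t_B/r_0$. By Lemma 6, $\mathbf T'\mathbf T\to\Gamma$ in probability, where, for distinct $j,k\ge1$,
$$
\Gamma_{00}=1,\qquad\Gamma_{0j}=\rho^{-1/3}q_1,\qquad\Gamma_{jj}=\rho^{-2/3},\qquad\Gamma_{jk}=\rho^{-2/3}q_2.
$$
Since $\Gamma$ is nonnegative definite for every $B$, we have $q_1^2\le q_2$. Thus $\Gamma$ is the covariance matrix of the limit in the theorem.

By (vi), $O\mathbf T$ has the law of $\mathbf T$ for every orthogonal $O$. Hence $\sqrt d\,a'\mathbf T$ has the law of $(\sqrt d/|g|)\,g'\mathbf T$, where $g$ is an independent standard normal vector. Given $\mathbf T$, the vector $g'\mathbf T$ is $N(0,\mathbf T'\mathbf T)$, and $\sqrt d/|g|\to1$ in probability. As $s_n=r_0\epsilon/\sqrt d$, this proves the first assertion.

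Given the data, the empirical distribution function of $B$ replicates estimates $L_n$ at each point with mean square error at most $1/(4B)$. Let $n\to\infty$ and then $B\to\infty$. Jointly with the estimator, and for finitely many $x$, we obtain
$$
L_n(a'\theta_0+s_nx)\Rightarrow\Phi\Big(\frac{\rho^{1/3}x-M}{\sqrt{1-q_2}}\Big).
$$
The limit is continuous and strictly increasing in $x$. Since $L_n^{-1}(\alpha)\le y$ exactly when $L_n(y)\ge\alpha$, the convergence (2) follows. ∎
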